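# The optimal intercept of quadratic binding in compressed and expanded compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector symbolic architecture stores a set of pairs by applying a bilinear map to each pair and adding the results. For $L$ pairs of $N$-dimensional vectors stored in $N_c$ units, Hiratani and Sompolinsky showed that the unbinding error is at least $LN/N_c$ plus an undetermined intercept. Their best construction is based on the octonions. How small can the intercept be when $N_c\neq N$, and do the octonions attain it? We show that the intercept is greater than $-\min(1,N/N_c)$, and we estimate how closely this limit can be approached. For $L\ge2$, the gap is bounded below by a positive function of $N/N_c$ alone, even if the linear decoder depends arbitrarily on the query. Under compression, the optimal gap for large power-of-two sizes has exact order $1/\log(2N/N_c)$. Under expansion, the relative gap tends to zero, but at most polynomially fast in $N_c/N$. We also find the exact optimum for very small and very large compositions, and show that the extended octonion binding can be beaten at every integer expansion ratio of two or more.

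## 1 Introduction

Remembering that the key is in the drawer and the cup is on the shelf requires more than remembering four items. Each object must be attached to its place, and either member of a pair should be recoverable from the other. Vector symbolic architectures model this ability by binding the members of each pair into a vector and superposing these vectors in one composition (Smolensky, 1990; Plate, 1995).

Hiratani and Sompolinsky (2022) turned the choice of a quadratic binding into an optimization problem. Under an invertibility assumption, they proved that the amplitude-normalized error is at least $LN/N_c+O(1)$ as $L\to\infty$. When $N_c\ll N^2$, even a random binding has this slope, so good bindings differ in the intercept. Their octonion binding, and its extension to $N_c>N$, has error $(L-\frac34)N/N_c$.

Other work has proposed further operators (Gosmann and Eliasmith, 2019; Alam et al., 2024) and analyzed the capacity of particular architectures (Clarkson et al., 2023). To our knowledge, it gives no bound on the optimal intercept.

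Here we bound the intercept for every composition size $1\le N_c\le N^2$, without the invertibility assumption and at finite $L$. The upper bounds use classical Hurwitz–Radon matrices. The main work lies in two lower bounds that stay positive as $N\to\infty$ at a fixed ratio $N/N_c$. For $N_c\le N$, the upper and lower bounds agree up to an absolute constant.

## 2 Quadratic binding

Let $a_\mu,b_\mu$, $\mu=1,\dots,L$, be independent standard Gaussian vectors in $\mathbb R^N$. A real tensor $P$ defines the composition
$$c=\sum_{\mu=1}^L P(b_\mu)a_\mu\in\mathbb R^{N_c},\qquad P(b)_{ki}=\sum_jP_{ijk}b_j .$$
The estimates of $a_1$ and $b_1$ are $\hat a=Q(b_1)c$ and $\hat b=R(a_1)c$, where the matrices $Q(b)$ and $R(a)$ are linear in the query. Their errors are
$$\ell_a=\tfrac1N\,\mathbb E\|\hat a-a_1\|^2,\qquad \ell_b=\tfrac1N\,\mathbb E\|\hat b-b_1\|^2 .$$

We impose the normalization $\mathbb E\langle\hat a,a_1\rangle=\mathbb E\langle\hat b,b_1\rangle=N$, which follows from the coordinatewise normalization of Hiratani and Sompolinsky. Let $\ell^*$ be the infimum of $\max(\ell_a,\ell_b)$ over normalized $P,Q,R$. Multiplying a normalized estimate with error $\ell$ by $\lambda$ gives error $1-2\lambda+\lambda^2(1+\ell)$. The optimum without normalization is therefore $\ell^*/(1+\ell^*)$, and all our bounds transfer to it.

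Put $\kappa=N/N_c$ and $\theta=\max(\kappa,1/\kappa)$. Define the **gap** $\gamma$ by
$$\ell^*=\ell_0+\gamma\min(1,\kappa),\qquad \ell_0=L\kappa-\min(1,\kappa).\tag{1}$$
On this scale, the holographic reduced representation has gap about $1$, and the octonion bindings have gap $1/4$.

The Hurwitz–Radon number of $n=2^{4\alpha+\beta}\cdot(\text{odd})$, with $0\le\beta\le3$, is $h(n)=8\alpha+2^\beta$.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following hold for $1\le N_c\le N^2$ and $L\ge1$.*

**(a)** *We have $\gamma\ge2\theta/N$. Equality holds if $N_c\le h(N)$, or if $N_c=N^2/K$ for a divisor $K\le h(N)$ of $N$.*

**(b)** *If $L\ge2$, then*
$$\gamma\ge\frac{c_0}{\log(2\theta)}\quad\text{for }N_c\le N,\qquad\qquad \gamma\ge c_0\,\theta^{-13}\quad\text{for }N_c\ge N .$$
*These two bounds remain valid if $Q(b)$ and $R(a)$ are arbitrary measurable functions of the query.*

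**(c)** *If $N$ and $N_c$ are powers of two, then $\gamma\le\max\{2\theta/N,\ 2/\log_2(2\theta)\}$.*

**(d)** *If $N_c=dN$ for an integer $d\ge2$, and $N=144q$ for an integer $q\ge9d$, then $\gamma\le2/9$.*

In particular, for $L\ge2$ and powers of two $N_c\le N$,
$$\ell^*=\frac{LN}{N_c}-1+\Theta\!\left(\frac1{N_c}+\frac1{\log(2N/N_c)}\right),\tag{2}$$
with constants independent of $N$, $N_c$ and $L$. The inequality in (a) is proved in Appendix A.1.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. For an $N\times N\times N_c$ tensor $T$ with slices $(T_k)_{ij}=T_{ijk}$, set
$$\rho_A=\sum_kT_kT_k^T,\qquad \rho_B=\sum_kT_k^TT_k,\qquad (\rho_C)_{kl}=\langle T_k,T_l\rangle,$$
$$\tau=\sum T_{ijk}\,T_{i'j'k}\,T_{ij'k'}\,T_{i'jk'} .$$
The quantity $\tau$ is unchanged when the three axes of $T$ are permuted. Both halves of (b) start from the following lemma, which eliminates the decoders (Appendix A.2).

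**Lemma 2.** *Let $L\ge2$. Suppose a binding with normalized measurable decoders has $\max(\ell_a,\ell_b)=\ell_0+\kappa\varepsilon$, and put $\bar s=\max(1,1/\kappa)$. Then $\varepsilon\ge0$, and there is a tensor $T$ with*
$$\rho_C\preceq I,\qquad \operatorname{tr}(I-\rho_C)\le8\varepsilon N_c,\qquad \rho_A,\rho_B\preceq4\bar sI$$
*that also satisfies*
$$\operatorname{tr}\rho_A^2+\tau\le2^{10}\varepsilon N_c\quad\text{and}\quad \operatorname{tr}\rho_B^2+\tau\le2^{10}\varepsilon N_c\qquad\text{if }N_c\le N,$$
$$\operatorname{tr}\rho_C^2+\tau\le2^{10}\theta\varepsilon N_c\qquad\text{if }N_c\ge N .$$

## 3 The binding solutions under $N_c\le N$

### 3.1 Hurwitz–Radon binding

The Hurwitz–Radon theorem states that real $n\times n$ matrices $E_1,\dots,E_K$ with
$$E_kE_l^T+E_lE_k^T=2\delta_{kl}I\tag{3}$$
exist if and only if $K\le h(n)$ (Shapiro, 2000). The octonion binding uses the square case $K=n=8$. Unequal layer sizes allow larger families.

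Suppose that $n=K\theta$ is an integer dividing $N$ and that $K\le h(n)$. Cut $a$ and $b$ into blocks of length $n$. For each pair of corresponding blocks $a',b'$, store the $K$ numbers $a'^TE_kb'/\sqrt n$. Unbinding by the rescaled transpose gives (Appendix B)
$$\ell_a=\ell_b=\ell_0+\frac2K\min(1,\kappa).\tag{4}$$
Taking $n=N$ proves the first equality case in (a).

For (c), let $K$ be the largest power of two with $K\theta\le N$ and $K\le h(K\theta)$. Either $K=N/\theta$, or maximality gives
$$2K>h(2K\theta)\ge2\log_2(2K\theta).$$
In both cases Eq. 4 gives the claimed bound.

### 3.2 Lower bound on the unbinding error

The Hurwitz–Radon theorem alone does not show that this construction is close to optimal. A competing binding need not have blocks, and its slices need satisfy Eq. 3 only on average. The following inequality covers such bindings (Appendix C.1).

**Theorem 3.** *Let $X_1,\dots,X_r$ be real symmetric $n\times n$ matrices whose Gram matrix satisfies $(\langle X_k,X_l\rangle)\preceq I$. If $m=\sum_k\|X_k\|^2$ lies in $(0,n]$, then*
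$$F:=\sum_{k,l}\|X_kX_l+X_lX_k\|^2\ \ge\ \frac{c_1m^2}{n\log(2n/m)},$$
*where $c_1>0$ is an absolute constant.*

The logarithm contains the ratio $n/m$ rather than the dimension $n$. This makes (b) independent of the layer size.

To deduce (b), consider a binding as in Lemma 2. Its gap is $\kappa\varepsilon$, so we may assume $\varepsilon\le1/16$. Apply Theorem 3 to
$$X_k=\frac1{\sqrt2}\begin{pmatrix}0&T_k\\T_k^T&0\end{pmatrix}.$$
Here $n=2N$ and $N_c/2\le m\le N_c$. Expanding $F$ gives
$$\frac{c_1N_c^2}{8N\log(8\kappa)}\le F=\tfrac12\left(\operatorname{tr}\rho_A^2+\operatorname{tr}\rho_B^2\right)+\tau\le2^{10}\varepsilon N_c .$$
Thus $\kappa\varepsilon\ge2^{-13}c_1/\log(8\kappa)$. This proves the first half of (b), and with it Eq. 2.

## 4 The binding solutions under $N_c\ge N$

### 4.1 Improving on the extended octonion binding

Let $\theta$ be an integer, and again suppose that $n=K\theta$ divides $N$ and $K\le h(n)$. Cut $a$ and $b$ into blocks of length $n$, and cut each block of $a$ into $\theta$ pieces of length $K$. For each piece $a'$ and the corresponding block $b'$, store
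$$\frac1{\sqrt K}\sum_{k=1}^Ka'_kE_kb'\in\mathbb R^n .\tag{5}$$
The error is again given by Eq. 4 (Appendix B). The choices of $K$ in Section 3.1 then complete the proofs of (a) and (c).

For example, take $N=128$, the size used by Hiratani and Sompolinsky in their comparison of expanded bindings, and $N_c=1024$. Since $h(128)=16$, the global optimum is exactly
$$\ell^*=\frac{L-1}8+\frac1{64}.$$
The extended octonion binding has error $(L-1)/8+1/32$.

For small ratios we let the pieces of $a$ overlap. This allows $K=9$ and $n=16$ at every integer ratio $d\ge2$, and proves (d) (Appendix B).

### 4.2 Lower bound on the unbinding error

No fixed amount of expansion removes the gap. This follows from a second inequality (Appendix C.2).

**Theorem 4.** *Suppose that $\rho_C\preceq I$ and $\rho_A,\rho_B\preceq DI$, where $D\ge1$. If $\delta\ge0$ satisfies*
$$2(\operatorname{tr}\rho_C^2+\tau)\le\delta^2N_c\qquad\text{and}\qquad\operatorname{tr}(I-\rho_C)\le\delta^2N_c,$$
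*then $\delta\ge1/(20D^6)$.*

For $N_c\ge N$, the gap of the binding in Lemma 2 is $\varepsilon$. Theorem 4 applies with $D=4\theta$ and $\delta^2=2^{11}\theta\varepsilon$. It gives $\varepsilon\ge c_0\theta^{-13}$ and completes the proof of Theorem 1.

## 5 Discussion

We have refined the bound $LN/N_c+O(1)$ to an estimate of the intercept. For $L\ge2$ and power-of-two sizes, the gap tends to zero if and only if $\theta\to\infty$ and $\theta/N\to0$.

The need to recover both members of a pair is essential. If only $\ell_a$ counted, Eq. 5 with the roles of $a$ and $b$ exchanged, applied to just $h(N)$ coordinates of $b$, would have gap $2/h(N)$ at $N_c=N$.

Dimension bounds for approximately anticommuting matrices occur in the study of nonlocal games (Slofstra, 2011; Ostrev and Vidick, 2018) and of multilinear inequalities (Pellegrino and Raposo, 2026). Theorem 3 differs in bounding the dimension per matrix, so it loses nothing under direct sums. Its proof borrows the use of entropy increments of a random walk (Kaimanovich and Vershik, 1983) and an information identity of Schumacher and Westmoreland (1998).

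Theorem 4 concerns approximate sums-of-squares formulas. For exact formulas in $N+N$ variables, Hrubeš, Wigderson and Yehudayoff (2013) proved that $\Omega(N^{6/5})$ squares are needed over the integers. Hrubeš (2024) showed that $O(N^{1.62})$ suffice over the complex numbers. Our search for a small configuration with inconsistent signs was guided by the integer argument, and by the diagrammatic proofs of Hurwitz's theorem (Rost, 1996; Westbury, 2010).

The results have three limits. We determine the order of the gap under compression, but not its leading constant. Under expansion our bounds, $\theta^{-13}$ and $1/\log(2\theta)$, do not match outside the range where (a) is tight. Finally, (b) does not cover $L=1$, where a decoder with arbitrary dependence on the query can invert $P(b)$ when $N_c\ge N$.

# Appendix

## A Quadratic binding

### A.1 The general lower bound

We may assume that $P$ has $\rho_C=I$. Indeed, since $N_c\le N^2$, the slices of $P$ lie in the span of some $N_c$ orthonormal matrices. Use these as the new slices, and absorb the linear map back to the old composition into the decoders.

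Then $\mathbb E\,P(b)P(b)^T=I$. Averaging over all vectors except the query gives
$$N(1+\ell_a)=\mathbb E\|Q(b)P(b)\|^2+(L-1)\,\mathbb E\|Q(b)\|^2,\qquad \mathbb E\operatorname{tr}Q(b)P(b)=N.\tag{6}$$
By Cauchy–Schwarz, $\mathbb E\|Q(b)\|^2\ge N^2/N_c$.

Put $N_0=\min(N,N_c)$. The matrix $Q(b)P(b)$ has rank at most $N_0$, so its squared norm is at least $(\operatorname{tr}Q(b)P(b))^2/N_0$. When $Q$ is linear, this trace is $b^THb$ for a symmetric $H$ with trace $N$. Its second moment is $N^2+2\|H\|^2\ge N^2+2N$. Hence
$$\ell_a\ge(L-1)\kappa+\frac{N+2}{N_0}-1=\ell_0+\frac2{N_0},$$
which says that $\gamma\ge2\theta/N$. ∎

### A.2 Proof of Lemma 2

As above, assume that $P$ has $\rho_C=I$. Eq. 6 holds for measurable $Q$ as well.

**Singular values.** Let $\nu=L-1\ge1$, and let $s_1,\dots,s_{N_0}$ be the squared singular values of $P(b)$. Then $\mathbb E\sum_is_i=N_c=N_0\bar s$. The right side of the first identity in Eq. 6 equals $\mathbb E\|Q(PP^T+\nu I)^{1/2}\|^2$. Cauchy–Schwarz therefore gives
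$$1+\ell_a\ge N/g,\qquad g=\mathbb E\sum_i\frac{s_i}{s_i+\nu}.$$
With $y=\bar s+\nu$, we have
$$\frac s{s+\nu}=\frac{\bar s}y+\frac{\nu(s-\bar s)}{y^2}-\frac{\nu(s-\bar s)^2}{y^2(s+\nu)},\qquad \frac{\nu(s-\bar s)^2}{s+\nu}\ge\frac{(s-\bar s)^2}{s+1}\ge(\sqrt s-\sqrt{\bar s})^2 .$$
Put $\mathcal E=\mathbb E\sum_i(\sqrt{s_i}-\sqrt{\bar s})^2$. Then $g\le N_c/y-\mathcal E/y^2$, so
$$1+\ell_a\ge\kappa y+\kappa\mathcal E/N_c=1+\ell_0+\kappa\mathcal E/N_c .$$
Thus $0\le\mathcal E\le\varepsilon N_c$. Replacing all $N_0$ singular values of $P(b)$ by $\sqrt{\bar s}$ gives a matrix $W(b)$ with $\|P(b)-W(b)\|_{L^2}\le\sqrt{\varepsilon N_c}$.

**Truncation.** Let $\Pi_A$ be the spectral projection of the matrix $\rho_A$ of $P$ onto eigenvalues above $4\bar s$. Put $w=\operatorname{tr}\rho_A\Pi_A$. Then
$$\sqrt w=\|P(b)\Pi_A\|_{L^2}\le\sqrt{\bar s\operatorname{tr}\Pi_A}+\sqrt{\varepsilon N_c}\le\tfrac12\sqrt w+\sqrt{\varepsilon N_c},$$
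so $w\le4\varepsilon N_c$. The bound on $\ell_b$ gives the same estimate for the analogous projection $\Pi_B$.

Obtain $T$ by multiplying every slice of $P$ by $I-\Pi_A$ on the left and by $I-\Pi_B$ on the right. This operation is an orthogonal projection, and $\|P-T\|^2\le8\varepsilon N_c$. The first three assertions of the lemma follow. We also have $\|T(b)-W(b)\|_{L^2}\le4\sqrt{\varepsilon N_c}$.

**Fourth moments.** For $N_c\ge N$, let $X=T(b)$. For $N_c\le N$, let $X=T(b)^T$ and transpose $W$ as well. Write $X=\sum_jb_jX_j=W+\Delta$ and $\sigma=2\sqrt{\bar s}$. In both cases $W^TW=\bar sI$, and $\sum_jX_j^TX_j$ and $\sum_jX_jX_j^T$ are at most $\sigma^2I$.

Write
$$H=X^TX-\mathbb EX^TX=\sum_{k,l}H_{kl}(b_kb_l-\delta_{kl}),\qquad H_{kl}=H_{lk}.$$
Then $\|H\|_{L^2}^2=2\sum\|H_{kl}\|^2$. The product $XH$ has Hermite components of degrees three and one, which give
$$\|XH\|_{L^2}^2\le6\sum_{j,k,l}\|X_jH_{kl}\|^2+4\sum_l\Big\|\sum_jX_jH_{jl}\Big\|^2\le5\sigma^2\|H\|_{L^2}^2 .$$
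Since $\mathbb EH=0$ and $X^TX-\bar sI=X^T\Delta+\Delta^TW$,
$$\|H\|_{L^2}^2=\mathbb E\langle H,\,X^T\Delta+\Delta^TW\rangle\le(\sqrt5+1)\,\sigma\|H\|_{L^2}\|\Delta\|_{L^2}.$$
Therefore $\|H\|_{L^2}^2\le2^{10}\bar s\varepsilon N_c$.

By Wick's formula, $\|H\|_{L^2}^2=\operatorname{tr}\big[(\sum_jX_jX_j^T)^2\big]+\tau$. This is $\operatorname{tr}\rho_C^2+\tau$ in the first case and $\operatorname{tr}\rho_A^2+\tau$ in the second. Exchanging $a$ and $b$ gives the bound involving $\rho_B$. ∎

## B Hurwitz–Radon binding and its extension

Suppose that $P$ has $\rho_C=I$ and $\rho_A=\rho_B=I/\kappa$. Take $Q(b)=\kappa P(b)^T$, and define $R$ in the same way. These decoders are unbiased. Eq. 6 and Wick's formula give
$$\ell_a=\ell_b=L\kappa+\kappa^2\tau/N.\tag{7}$$

The tensor $(E_k)_{ij}$ has Gram matrix $nI$ along the axis $k$, and $KI$ along each of the other two axes. Its value of $\tau$ is
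$$\sum_{k,l}\operatorname{tr}\big[(E_kE_l^T)^2\big]=nK(2-K).$$
Moreover, $\tau$ is additive over components that have separate outputs and act on mutually orthogonal product subspaces of $\mathbb R^N\otimes\mathbb R^N$.

Both block constructions satisfy the hypotheses of Eq. 7.

- In Section 3.1 there are $N/n$ components, scaled by $n^{-1/2}$. Hence $\kappa^2\tau/N=2/K-1$.
- In Section 4.1 there are $N_c/n$ components, scaled by $K^{-1/2}$. Hence $\kappa^2\tau/N=\kappa(2/K-1)$.

This proves Eq. 4.

For (d), take $K=9$ and $n=16$. Since $9d>16$, the unit vectors
$$\phi_r=8^{-1/2}\Big(\cos\tfrac{2\pi rk}{9d},\ \sin\tfrac{2\pi rk}{9d}\Big)_{k=1}^8\in\mathbb R^{16},\qquad 0\le r<9d,$$
satisfy $\sum_r\phi_r\phi_r^T=(9d/16)I$.

Cut $a$ into $q$ blocks identified with $\mathbb R^{16}\otimes\mathbb R^9$. Cut $b$ into $q$ blocks, each made of nine pieces of length 16. For every $u\in\mathbb Z/q\mathbb Z$ and every $r$, apply Eq. 5 to

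- the component of block $u$ of $a$ in $\phi_r\otimes\mathbb R^9$, and
- piece $r\bmod9$ of block $u+r$ of $b$.

There are $16\cdot9dq=dN$ outputs. No pair of blocks is used twice, because $q\ge9d$. Thus $\rho_C=I$ and $\tau$ is additive. Also $\rho_A=\frac{16}9\cdot\frac{9d}{16}I=dI$ and $\rho_B=dI$. Eq. 7 now gives Eq. 4 with $K=9$. ∎

## C The two matrix inequalities

### C.1 Proof of Theorem 3

We build a random walk on matrices. If $F$ is small, the walk stays near a small subspace but gains entropy at every step. These two facts are incompatible once the walk is long enough.

**Rounding.** Let $X=\sum_kg_kX_k$ with independent standard Gaussian $g_k$. Primes denote independent copies, and $\{A,B\}=AB+BA$. Rotating $(X,X')$ by $45^\circ$ shows that
$$\mathbb E\|X^2-X'^2\|^2=\mathbb E\|\{X,X'\}\|^2=F.$$
Let $t=\frac12\sqrt{m/n}$ and $\varphi(x)=\max(-1,\min(1,x/t))$. With the convention $\operatorname{sgn}0=1$, define
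$$U=\operatorname{sgn}X,\qquad V=\varphi(X),\qquad Z=X-tV .$$
Then $U$ is symmetric and orthogonal, $Z=U|Z|$, and $(U-V)|Z|=0$. Also $z:=\|Z\|_{L^2}\ge\sqrt m-t\sqrt n=\sqrt m/2$. Put
$$\delta=\frac{\sqrt F}{2t},\qquad \eta=\frac{\delta^2}{z^2}\le\frac{4Fn}{m^2}.\tag{8}$$

For symmetric $A,B$ and a $\lambda$-Lipschitz function $f$, expansion in eigenbases gives
$$\|f(A)Y-Yf(B)\|\le\lambda\|AY-YB\|.\tag{9}$$
The matrix $|Z|$ is a $1/(2t)$-Lipschitz function of $X^2$. The matrices $V$ and $Z$ are odd functions of $X$, with Lipschitz constants $1/t$ and $1$. Eq. 9, used with $B=-A$ for anticommutators, gives
$$\big\||Z|-|Z'|\big\|_{L^2}\le\delta,\qquad \|\{V,Z'\}\|_{L^2}\le2\delta .$$
Now $(U-V)Z'=(U-V)(|Z'|-|Z|)U'$, $\|U-V\|_{\rm op}\le1$, and $U$ commutes with $|Z|$. It follows that
$$\|(U-V)Z'\|_{L^2}\le\delta,\qquad\|\{U,Z'\}\|_{L^2}\le4\delta,\qquad\big\|U|Z'|-|Z'|U\big\|_{L^2}\le2\delta.\tag{10}$$

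The map $g\mapsto X$ is 1-Lipschitz by the Gram hypothesis. The Gaussian Poincaré inequality says that a $\lambda$-Lipschitz function of $g$ has variance at most $\lambda^2$. By Eq. 9 and oddness, every matrix $H$ therefore satisfies
$$\mathbb E\langle H,Z\rangle^2\le\|H\|^2,\qquad \mathbb E\langle H,V\rangle^2\le\|H\|^2/t^2.\tag{11}$$

**The walk.** Let $J=\lceil5\log(10n/m)\rceil$, with natural logarithms. We will derive a contradiction from
$$72J\eta+\sqrt\eta<1/100.\tag{12}$$
This gives $\eta\ge1/(40000J)$, which proves the theorem by Eq. 8.

Take further independent copies $(U_j,Z_j)$, $0\le j\le J$. Put $w_j=U_j\cdots U_1$, with $w_0=I$, and $Y_j=w_jZ_0/z$.

The map $\Psi(Y)=\mathbb E\,UYU$ is a self-adjoint contraction, and $1-x^j\le j(1-x)$ on $[-1,1]$. For a fixed matrix $Y$ and a sign $s=\pm1$, we obtain
$$\mathbb E\|w_jY-s^jYw_j\|^2=2\langle Y,(1-(s\Psi)^j)Y\rangle\le j\,\mathbb E\|UY-sYU\|^2 .$$
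Together with Eq. 10, this justifies the chain
$$-w_jZ_0U\approx w_jUZ_0\approx w_jZU_0\approx(-1)^jZw_jU_0\approx(-1)^jUw_j|Z|U_0\approx(-1)^jUw_jZ_0 .$$
The five $L^2$ errors are at most $4\delta$, $\delta$, $4\sqrt j\,\delta$, $2\sqrt j\,\delta$ and $\delta$. Their sum is at most $12\sqrt J\,\delta$. Hence $\beta_j:=\mathbb E\langle Y_j,UY_jU\rangle$ satisfies
$$(-1)^{j+1}\beta_j\ge1-72J\eta\qquad(0\le j\le J).$$

**The small subspace.** The map $\mathcal A(Y)=(-1)^{J+1}\mathbb E\,UYV$ is a self-adjoint contraction on the space $\mathcal H$ of $n\times n$ matrices. By the last display and Eqs. 10 and 12, $\mathbb E\langle Y_J,\mathcal AY_J\rangle>0.99$.

Eq. 11 implies $\|\mathbb E[\xi V]\|^2\le\mathbb E\xi^2/t^2$ for any scalar random variable $\xi$. Summing over the entries $\xi$ of $U$ gives
$$\operatorname{tr}\mathcal A^2=\|\mathbb E\,U\otimes V\|^2\le n/t^2=4n^2/m .$$
Let $\Pi$ be the spectral projection of $\mathcal A$ onto $[\frac12,1]$. Its rank is at most $16n^2/m$, and $I-\Pi\preceq2(I-\mathcal A)$. We now have
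$$p:=\mathbb E\|\Pi Y_J\|^2>0.98,\qquad|\beta_j-\beta_{j-1}|>1.98,\qquad\sup_{\|H\|=1}\mathbb E\langle H,Y_0\rangle^2<5/m.\tag{13}$$

Fix $\Pi$. These strict inequalities survive a close $L^2$ approximation of $(U,Z)$ by a finitely valued pair, with $U$ still symmetric and orthogonal and $z$ recomputed. So we may assume that $(U,Z)$ is a function of a label $x$ with a finite distribution $\pi$.

**Entropy.** We use four standard facts about the von Neumann entropy $S$ and the mutual information $I$ (Watrous, 2018).

1. The two parts of a pure state have equal entropy.
2. A state $\sigma$ has $-\log\|\sigma\|_{\rm op}\le S(\sigma)\le\log\operatorname{rank}\sigma$.
3. If $p\sigma_{12}$ is dominated by a product state, then $I(1:2)\le\log(1/p)$.
4. Pinsker's inequality: $I(1:2)\ge\frac12\|\sigma_{12}-\sigma_1\otimes\sigma_2\|_1^2$.

Introduce registers $R_0,\dots,R_J$ for the labels, and the unit vectors
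$$\psi=\sum_{x_0,\dots,x_J}\sqrt{\pi(x_0)\cdots\pi(x_J)}\ |x_0\cdots x_J\rangle\otimes Y_J,\qquad\psi'=(I\otimes\Pi)\psi/\sqrt p .$$
Because $\Pi$ acts only on $\mathcal H$, the reduced state of $\psi'$ on the registers is at most $1/p$ times that of $\psi$. All entropies below refer to $\psi'$.

The state of $R_0$ in $\psi$ has the same nonzero eigenvalues as the second-moment operator of $Y_0$. Facts 1 and 2 and Eq. 13 therefore give
$$S(R_{\le J})-S(R_0)\le\log\frac{16n^2}m-\log\frac{pm}5<2\log\frac{10n}m.\tag{14}$$

Fix $j\ge1$, measure the label $x_j$, and let $G=R_{>j}\otimes\mathcal H$. Given $x_j$, the state of $R_{<j}\otimes G$ is pure. Fact 1 gives
$$S(R_{\le j})-S(R_{<j})=I(x_j:G)-I(x_j:R_{<j}).\tag{15}$$
In $\psi$, the joint state of $x_j$ and $R_{<j}$ is a product, since $U_j,\dots,U_J$ are orthogonal. By Fact 3, the last term of Eq. 15 is at most $\log(1/p)<0.03$.

For the first term, consider the following observable of norm one. It reads the measured label $x$ and the labels in $R_{>j}$. It then acts on $\mathcal H$ by
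$$Y\mapsto v\,U(x)\,v^T\,Y\,U(x),\qquad v=U_J\cdots U_{j+1}.$$
For $\psi$, its expectation is $\beta_{j-1}$ in the joint state of $x_j$ and $G$. In the product of their marginals, its expectation is $\beta_j$.

Passing from $\psi$ to $\psi'$ changes the joint state, and each marginal, by at most $2\sqrt{1-p}$ in trace norm. For $\psi'$, the trace norm in Fact 4 thus exceeds $1.98-6\sqrt{0.02}>1$. So $I(x_j:G)>1/2$.

Every increment in Eq. 15 now exceeds $0.4$. Their sum exceeds $0.4J\ge2\log(10n/m)$, contradicting Eq. 14. ∎

### C.2 Proof of Theorem 4

Assume $\delta\le1/(20D)$, since otherwise there is nothing to prove. Define
$$M_{ij,i'j'}=\sum_kT_{ijk}T_{i'j'k},\qquad (Y^\Gamma)_{ij,i'j'}=Y_{ij',i'j},\qquad S=M+M^\Gamma .$$
The matrix $M$ has the same nonzero eigenvalues as $\rho_C$, and $\|S\|^2=2(\operatorname{tr}\rho_C^2+\tau)$. Therefore
$$\|M\|\le\sqrt{N_c},\qquad\|S\|,\ \|M^2-M\|\le\delta\sqrt{N_c},\qquad\operatorname{tr}M^3\ge(1-3\delta^2)N_c.\tag{16}$$

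**Operator norms.** By Cauchy–Schwarz, any matrices $Y_v$ satisfy
$$\Big\|\sum_vY_v\otimes Y_v\Big\|_{\rm op}\le\Big\|\sum_vY_vY_v^T\Big\|_{\rm op}^{1/2}\Big\|\sum_vY_v^TY_v\Big\|_{\rm op}^{1/2}.\tag{17}$$

Regard $M$ as a tensor with four indices. The three ways of splitting them two against two give the matrix $M$, the matrix $\sum_kT_k\otimes T_k$, and the map $M^\Gamma:W\mapsto\sum_kT_kW^TT_k$. Each has operator norm at most $D$. For the second this is Eq. 17. For the third, apply Cauchy–Schwarz to $\sum_k\langle T_k^TW',W^TT_k\rangle$.

Each splitting of one index against three has operator norm at most $\sqrt D$. Indeed, its Gram matrix is a partial trace of $M^2\preceq M$, and so is at most $\rho_A$ or $\rho_B$.

**Two test tensors.** Let
$$\alpha_u(j_1,i_2,j_3)=M_{uj_1,i_2j_3},\qquad\beta_v(i_1,j_2,i_3)=M_{i_1j_2,i_3v}.$$
Each has one index at each of the positions $1,2,3$. Define
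$$H_{uvk_1k_2k_3}=\sum\alpha_u(j_1,i_2,j_3)\,\beta_v(i_1,j_2,i_3)\prod_{r=1}^3T_{i_rj_rk_r},\qquad \Omega_{uvk_1k_2k_3}=(T_{k_1}T_{k_2}^TT_{k_3})_{uv}.$$
The bounds on $\rho_A$ and $\rho_B$ give $\|\Omega\|^2\le D^2N_c$. We show that $H$ is small but has a large inner product with $\Omega$.

**The norm of $H$.** Put $Z_\alpha=\sum_u\alpha_u\otimes\alpha_u$ and $Z_\beta=\sum_v\beta_v\otimes\beta_v$. With indices matched by position,
$$\|H\|^2=\langle M^{\otimes3},\,Z_\alpha\otimes Z_\beta\rangle .$$
Exchanging the two copies of $\beta_v$ leaves $Z_\beta$ unchanged. Since $M$ is symmetric, the exchange replaces each of the three factors $M$ by $M^\Gamma$. Thus $2\|H\|^2$ is the pairing of $Z_\alpha\otimes Z_\beta$ with
$$M^{\otimes3}+(M^\Gamma)^{\otimes3}=S\otimes M\otimes M-M^\Gamma\otimes S\otimes M+M^\Gamma\otimes M^\Gamma\otimes S .$$

Consider the term with $S$ at position $r$. View $Z_\alpha$ and $Z_\beta$ as matrices whose columns are indexed by their two indices at position $r$. Up to sign, the term is the inner product of a rearrangement of $S$ with
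$$Z_\alpha^T(M_1\otimes M_2)Z_\beta ,$$
where $M_1$ and $M_2$ are two-against-two splittings of $M$.

The one-against-three bound gives $\|Z_\alpha\|\le\sqrt D\,\|M\|\le\sqrt{DN_c}$. Next, apply Eq. 17 to the matrices $\beta_v$. Its two factors are the norms of a two-against-two splitting and a one-against-three splitting, so $\|Z_\beta\|_{\rm op}\le D^{3/2}$. Each of the three terms is therefore at most $\delta D^4N_c$ in absolute value, and
$$\|H\|^2\le\tfrac32\,\delta D^4N_c.\tag{18}$$

**The inner product.** Summing over $k_1,k_2,k_3$ gives
$$\langle H,\Omega\rangle=\sum M_{uj_1,i_2j_3}\,M_{i_1j_2,i_3v}\,M_{i_1j_1,uq}\,M_{i_2j_2,pq}\,M_{i_3j_3,pv}.$$
Let $G_1=(M^\Gamma M)^\Gamma$ and $G_2=(MM^\Gamma)^\Gamma$.

- The first and third factors, summed over $u,j_1$, give $(G_1)_{i_1j_3,i_2q}$.
- The second and fifth, summed over $i_3,v$, give $(G_2)_{i_1j_3,pj_2}$.
- The fourth equals $(M^\Gamma)_{i_2q,pj_2}$.

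Hence $\langle H,\Omega\rangle=\langle G_1M^\Gamma,G_2\rangle$.

We have $G_1-M=(SM+M-M^2)^\Gamma-S$, and the same identity holds for $G_2$ with $MS$ in place of $SM$. By Eq. 16 and $\|M\|_{\rm op}\le1$,
$$\|G_i-M\|\le3\delta\sqrt{N_c},\qquad\|G_i\|\le\sqrt{N_c}.$$
Replacing both $G_i$ by $M$ changes the inner product by at most $6D\delta N_c$. The resulting value is $\operatorname{tr}M^2S-\operatorname{tr}M^3$. Therefore
$$|\langle H,\Omega\rangle|\ge(1-3\delta^2-\delta-6D\delta)N_c\ge N_c/2 .$$
Cauchy–Schwarz and Eq. 18 give $N_c^2/4\le\frac32\delta D^6N_c^2$. Thus $\delta\ge1/(6D^6)$. ∎

## References

Alam, M. M., Oberle, A., Raff, E., Biderman, S., Oates, T., and Holt, J. (2024). A Walsh Hadamard derived linear vector symbolic architecture. *NeurIPS*.

Clarkson, K. L., Ubaru, S., and Yang, E. (2023). Capacity analysis of vector symbolic architectures. arXiv:2301.10352.

Gosmann, J. and Eliasmith, C. (2019). Vector-derived transformation binding: An improved binding operation for deep symbol-like processing in neural networks. *Neural Computation*, 31.

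Hiratani, N. and Sompolinsky, H. (2022). Optimal quadratic binding for relational reasoning in vector symbolic neural architectures. arXiv:2204.07186.

Hrubeš, P. (2024). A subquadratic upper bound on sum-of-squares composition formulas. *CCC 2024*, LIPIcs 300, 12:1–12:11.

Hrubeš, P., Wigderson, A., and Yehudayoff, A. (2013). An asymptotic bound on the composition number of integer sums of squares formulas. *Canadian Mathematical Bulletin*, 56.

Kaimanovich, V. A. and Vershik, A. M. (1983). Random walks on discrete groups: Boundary and entropy. *Annals of Probability*, 11.

Ostrev, D. and Vidick, T. (2018). Entanglement of approximate quantum strategies in XOR games. *Quantum Information and Computation*, 18.

Pellegrino, D. M. and Raposo, A., Jr. (2026). Hilbertian Kahane–Salem–Zygmund inequalities: Extremizers and quantitative gaps. arXiv:2608.08246.

Plate, T. A. (1995). Holographic reduced representations. *IEEE Transactions on Neural Networks*, 6.

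Rost, M. (1996). On the dimension of a composition algebra. *Documenta Mathematica*, 1.

Schumacher, B. and Westmoreland, M. D. (1998). Quantum privacy and quantum coherence. *Physical Review Letters*, 80.

Shapiro, D. B. (2000). *Compositions of Quadratic Forms*. De Gruyter.

Slofstra, W. (2011). Lower bounds on the entanglement needed to play XOR non-local games. *Journal of Mathematical Physics*, 52.

Smolensky, P. (1990). Tensor product variable binding and the representation of symbolic structures in connectionist systems. *Artificial Intelligence*, 46.

Watrous, J. (2018). *The Theory of Quantum Information*. Cambridge University Press.

Westbury, B. W. (2010). Hurwitz' theorem on composition algebras. arXiv:1011.6197.
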